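\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\hat}{\widehat}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mC}{\mathcal{C}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[An elementary proof for EIV confidence bands]{An elementary proof of the validity of uniform confidence bands in errors-in-variables regression}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Kato and Sasaki that a multiplier bootstrap yields valid uniform confidence bands in nonparametric errors-in-variables regression with an unknown error distribution. The proof uses no coupling theorem and no Vapnik--Chervonenkis theory. A single Lindeberg lemma gives the Gaussian approximation and, when applied to two independent sets of multipliers, the consistency of the bootstrap. The estimation errors are bounded by the Cauchy--Schwarz inequality in the frequency domain. All conclusions are obtained under the original bandwidth conditions. Two conditional moment assumptions turn out to be unnecessary, and the multipliers need not be Gaussian.
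\end{abstract}

\maketitle

\section{Introduction}

Let a response $Y$ and a proxy $W$ be generated by the errors-in-variables (EIV) model
\begin{equation}
Y=g(X)+\epsilon, \quad W=X+U, \quad \Ep[\epsilon \mid X,U]=0,
\label{eq: model}
\end{equation}
in which all variables are real and the measurement error $U$ is independent of the latent predictor $X$. The data consist of a sample on $(Y,W)$ and a sample from the unknown distribution of $U$. The two samples may depend on each other in any way. The goal is a band that covers $g$ on a compact interval with a prescribed probability.

\citet{KaSa19} construct such a band from a deconvolution kernel estimator and a multiplier bootstrap. Their main result states that the band has asymptotically exact coverage, and bounds its width. Their proof rests on a large body of theory. It uses two coupling theorems of \citet{CCK16}, a maximal inequality of \citet{CCK14a}, an anti-concentration inequality of \citet{CCK14b}, and uniform entropy bounds for four function classes. It also imports several lemmas and proof steps from \citet{KaSa18}.

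The present paper proves the same result without any of these inputs. The argument consists of five short lemmas. Besides basic calculus and probability, it needs only Fourier inversion, Plancherel's identity, Hoeffding's inequality, Kolmogorov's continuity theorem, and Gaussian integration by parts. Three observations account for the savings.

First, the bandwidth conditions leave a power of the bandwidth to spare. A plain fourth-order Lindeberg replacement, with no truncation, is therefore accurate enough. Second, the conditional law of the bootstrap statistic never has to be analyzed directly. The mean and the second moment of its distribution function are unconditional probabilities, and the same Lindeberg lemma evaluates both. Third, the deconvolution kernel, its square, and its estimation error are Fourier integrals. Moving the absolute value inside these integrals controls the remainders well enough, so that no sharp maximal inequality is required.

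\subsection{Related Literature}

The deconvolution kernel estimator of $g$ is due to \citet{FaTr93}. When the error distribution is known, \citet{BiDuHoMu07} obtain uniform bands for the density of $X$, and \citet{DeHaJa15} study pointwise bands for $g$. The closest references are \citet{KaSa18,KaSa19}, which treat an unknown error distribution. We know of no other proof of the theorem of \citet{KaSa19}. The recent bands of \citet{GuDe26} for Gaussian measurement errors rely on the same coupling and anti-concentration theorems. The general approximation results of \citet{CCKK26} and \citet{LoMa26} give much sharper rates than we need, by much longer arguments.

Our contribution is the short route, and most of the devices along it are borrowed. The plan of approximating by a Gaussian process that varies with the sample size is that of \citet{CCK14b} and \citet{KaSa19}. We also keep the bias calculation and the localization of the variance used by Kato and Sasaki (Lemma \ref{lem: moments}), as well as their idea of cancelling a factor of the error characteristic function (Lemma \ref{lem: plug-in}).

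Lemma \ref{lem: CLT} uses the method of \citet{Li22}. Smoothed maxima are used for such comparisons by \citet{Ch05} and \citet{CCK13}, and expansions beyond the second moment by \citet{DeZh20}. We take the logistic test function from \citet[equation (12)]{CCKK26}, who trace it to McFadden. Our anti-concentration step adapts to this function the integration by parts in \citet[Theorem 1]{ChKo26}; see also \citet[Lemma 1]{CCKK26}. The use of two independent replicates goes back to \citet{Ho52} for permutation tests. \citet{BuKo19} develop it for bootstrapped statistics that converge weakly, whereas here no limit law is assumed. The bound in Lemma \ref{lem: Fourier} is the device used by \citet{Pa62} to prove uniform consistency of kernel density estimators.

\subsection{Notations and Organization}

We write $\|f\|_{T}=\sup_{x\in T}|f(x)|$ for a function $f$, and $\|V\|_{2}=(\Ep|V|^{2})^{1/2}$ for a random variable $V$. An integrable function $f$ has Fourier transform $\varphi_{f}(t)=\int e^{itx}f(x)dx$, and $\varphi_{U}(t)=\Ep[e^{itU}]$. Integrals without limits are over $\R$. The relation $a\lesssim b$ means that $a\le Cb$ for all large $n$, with $C$ free of $n$ and of arguments such as $x,t,z$. We write $a\sim b$ when $a\lesssim b\lesssim a$. The symbols $o_{\Pr}$ and $O_{\Pr}$ refer to the joint law of the data and the multipliers.

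Section \ref{sec: methodology} recalls the band and explains the idea of the proof. Section \ref{sec: main} states the theorems, Section \ref{sec: extensions} records an extension, and Section \ref{sec: conclusion} summarizes. Complete proofs are in the Appendix.

\section{Methodology}
\label{sec: methodology}

The estimator and the band described in this section are those of \citet{KaSa19}.

\subsection{Deconvolution kernel estimation}

Suppose that $X$ and $U$ have densities $f_{X}$ and $f_{U}$, and denote the density of $W$ by $f_{W}$. The data $\mD_{n}$ comprise i.i.d.\ copies $(Y_{j},W_{j})$, $j\le n$, of $(Y,W)$ and i.i.d.\ copies $\eta_{1},\dots,\eta_{m}$ of $U$, where $m=m_{n}\to\infty$. Fix a kernel $K$ with $\varphi_{K}$ supported in $[-1,1]$, and a bandwidth $h=h_{n}\to0$. With $\hat\varphi_{U}(t)=m^{-1}\sum_{j=1}^{m}e^{it\eta_{j}}$, the deconvolution kernel and its estimate are the real functions
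\[
K_{n}(u)=\frac{1}{2\pi}\int e^{-itu}\frac{\varphi_{K}(t)}{\varphi_{U}(t/h)}dt,
\qquad
\hat K_{n}(u)=\frac{1}{2\pi}\int e^{-itu}\frac{\varphi_{K}(t)}{\hat\varphi_{U}(t/h)}dt.
\]
The estimators of $f_{X}$ and $g$ are
\[
\hat f_{X}(x)=\frac{1}{nh}\sum_{j=1}^{n}\hat K_{n}((x-W_{j})/h),
\qquad
\hat g(x)=\frac{1}{nh\hat f_{X}(x)}\sum_{j=1}^{n}Y_{j}\hat K_{n}((x-W_{j})/h).
\]

\subsection{Construction of confidence bands}

Let $I$ be a compact interval, possibly a single point. For $x\in I$, let $A_{n}(x)$ and $s_{n}^{2}(x)$ be the mean and the variance of $\{Y-g(x)\}K_{n}((x-W)/h)$. The normalized estimation error and its linear counterpart are
\begin{align*}
\hat\Z_{n}(x)&=f_{X}(x)\sqrt{n}\,h\{\hat g(x)-g(x)\}/s_{n}(x),\\
\Z_{n}^{*}(x)&=\frac{1}{s_{n}(x)\sqrt n}\sum_{j=1}^{n}\big[\{Y_{j}-g(x)\}K_{n}((x-W_{j})/h)-A_{n}(x)\big].
\end{align*}
Take i.i.d.\ standard normal multipliers $\xi_{1},\dots,\xi_{n}$, independent of $\mD_{n}$, and put
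\begin{align*}
\hat s_{n}^{2}(x)&=\frac1n\sum_{j=1}^{n}\{Y_{j}-\hat g(x)\}^{2}\hat K_{n}^{2}((x-W_{j})/h),\\
\hat\Z_{n}^{\xi}(x)&=\frac{1}{\hat s_{n}(x)\sqrt n}\sum_{j=1}^{n}\xi_{j}\{Y_{j}-\hat g(x)\}\hat K_{n}((x-W_{j})/h).
\end{align*}
For $\tau\in(0,1)$, let $\hat c_{n}(1-\tau)$ be the $(1-\tau)$-quantile of $\|\hat\Z_{n}^{\xi}\|_{I}$ given $\mD_{n}$. The band is
\[
\hat\mC_{1-\tau}(x)=\left[\hat g(x)\pm\frac{\hat s_{n}(x)}{\hat f_{X}(x)\sqrt n\,h}\,\hat c_{n}(1-\tau)\right],\quad x\in I.
\]
These formulas make sense when $\hat\varphi_{U}$ has no zero in $[-1/h,1/h]$ and both $\hat f_{X}$ and $\hat s_{n}$ are positive on $I$. The proofs show that this has probability tending to one. Otherwise, any undefined object is set to zero.

\subsection{Motivation for the proof}

Put $L=\log(1/h)$. The suprema of interest are at most of order $\sqrt L$, and their distributions are insensitive to shifts of order $o(L^{-1/2})$. Hence we may discard additive errors of size $o_{\Pr}(L^{-1/2})$ and relative errors of size $o_{\Pr}(L^{-1})$. The estimators $\hat f_{X}$ and $\hat s_{n}$ enter only as factors, so this logarithmic accuracy is all that is asked of them.

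What remains is a normalized sum of i.i.d.\ processes, each bounded by a multiple of $h^{-1/2}(1+|Y_{j}|)$. Up to logarithms, the usual third-order Lindeberg remainder is $(nh^{3})^{-1/2}$, which need not tend to zero. We expand one order further and take expectations in the cubic term before taking absolute values. The error then becomes $(nh^{2})^{-1/2}$, which is polynomially small under the conditions below.

\section{Main results}
\label{sec: main}

Given $\beta,B>0$, let $d$ be the integer with $d<\beta\le d+1$. The H\"older class $\Sigma(\beta,B)$ consists of the $d$ times differentiable functions $f$ with $|f^{(d)}(x)-f^{(d)}(y)|\le B|x-y|^{\beta-d}$ for all $x,y\in\R$. Define
\[
v_{\ell}(w)=\Ep[Y^{\ell}\mid W=w]f_{W}(w),\qquad
\Gamma(x,w)=\Ep[\{Y-g(x)\}^{2}\mid W=w]f_{W}(w).
\]

\begin{assumption}
\label{as: main}
The model (\ref{eq: model}), the kernel, and the bandwidth have these properties.
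\begin{enumerate}
\item[(i)] $\Ep[Y^{4}]<\infty$, and $v_{2}$ is bounded and continuous.
\item[(ii)] Both $f_{X}$ and $gf_{X}$ have integrable Fourier transforms.
\item[(iii)] $\Ep|U|<\infty$ and $\varphi_{U}$ has no real zero. For some $\alpha>0$, some $C_{1}>1$, and all $|t|\ge1$,
\[
C_{1}^{-1}|t|^{-\alpha}\le|\varphi_{U}(t)|\le C_{1}|t|^{-\alpha},\qquad |\varphi_{U}'(t)|\le C_{1}|t|^{-\alpha-1}.
\]
\item[(iv)] $f_{X},gf_{X}\in\Sigma(\beta,B)$ for some $\beta>1/2$ and $B>0$.
\item[(v)] $K$ is real, $\int(1+|u|^{d+1})|K(u)|du<\infty$, $\int K(u)du=1$, and $\int u^{\ell}K(u)du=0$ for $1\le\ell\le d$. The function $\varphi_{K}$ is $C^{1}$ and vanishes outside $[-1,1]$.
\item[(vi)] $f_{X}(x)>0$ and $\Gamma(x,x)>0$ for every $x\in I$.
\item[(vii)] With $L=\log(1/h)$,
\[
\frac{L^{2}}{\min(n,m)\,h^{2\alpha+2}}\to0,\qquad \frac{nhL}{m}\to0,\qquad h^{\alpha+\beta}\sqrt{nhL}\to0.
\]
\end{enumerate}
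\end{assumption}

This is Assumption 3.1 of \citet{KaSa19}, except that Condition (i) is weaker: they also require $\Ep[|Y|^{\ell}\mid W=w]f_{W}(w)$ to be bounded for $\ell=3,4$.

Conditions (ii) and (iv) make $f_{X}$ and $gf_{X}$ bounded and continuous, and the convolutions $v_{0}=f_{X}*f_{U}$ and $v_{1}=(gf_{X})*f_{U}$ inherit both properties. By Conditions (iv) and (vi), $g=(gf_{X})/f_{X}$ is H\"older continuous on $I$ with exponent $\gamma=\min(\beta,1)>1/2$. Consequently
\[
\Gamma(x,w)=v_{2}(w)-2g(x)v_{1}(w)+g^{2}(x)v_{0}(w)
\]
is bounded and continuous on $I\times\R$. Condition (vi) refers to this version.

The next two statements are Theorems 3.1 and 3.2 of \citet{KaSa19}, under the weaker assumption.

\begin{theorem}[Gaussian approximation]
\label{thm: GA}
Let Assumption \ref{as: main} hold. For all large $n$ there is a centered Gaussian process $\Z_{n}^{G}$, tight in $\ell^{\infty}(I)$, whose covariance function is that of $\Z_{n}^{*}$, and
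\[
\sup_{z\in\R}\left|\Pr\{\|\hat\Z_{n}\|_{I}\le z\}-\Pr\{\|\Z_{n}^{G}\|_{I}\le z\}\right|\to0.
\]
\end{theorem}

\begin{theorem}[Validity of the bootstrap band]
\label{thm: MB}
Let Assumption \ref{as: main} hold. Then
\begin{equation}
\sup_{z\in\R}\left|\Pr\{\|\hat\Z_{n}^{\xi}\|_{I}\le z\mid\mD_{n}\}-\Pr\{\|\Z_{n}^{G}\|_{I}\le z\}\right|\stackrel{\Pr}{\to}0.
\label{eq: MB}
\end{equation}
Moreover, for each $\tau\in(0,1)$,
\[
\Pr\{g(x)\in\hat\mC_{1-\tau}(x)\ \text{for all}\ x\in I\}\to1-\tau,
\]
and the largest width of $\hat\mC_{1-\tau}$ on $I$ is $O_{\Pr}\{h^{-\alpha}(nh)^{-1/2}\sqrt{\log(1/h)}\}$.
\end{theorem}

\begin{remark}[Order of the argument]
The original proof first derives the sharp uniform rate of $\hat g$ from a maximal inequality, and then turns to the Gaussian approximation. We proceed in the opposite order. The Gaussian approximation needs only a crude bound on $\hat f_{X}$, and the sharp rate of $\hat g$ is then read off from it; see (\ref{eq: g rate}).
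\end{remark}

\section{Extensions}
\label{sec: extensions}

The proof never uses the fact that $\hat\Z_{n}^{\xi}$ is conditionally Gaussian. It therefore covers other wild bootstrap weights, such as random signs.

\begin{theorem}[General multipliers]
\label{thm: general}
Theorem \ref{thm: MB} remains true when the multipliers are i.i.d.\ copies, independent of $\mD_{n}$, of any fixed variable $\xi$ with $\Ep[\xi]=0$, $\Ep[\xi^{2}]=1$, and $\Ep[\xi^{4}]<\infty$.
\end{theorem}

\section{Conclusion}
\label{sec: conclusion}

We have derived the validity of the Kato--Sasaki band from one finite-dimensional Lindeberg lemma and second moment calculations. The argument keeps the full range of bandwidths and allows arbitrary dependence between the two samples. Like the original theorem, it concerns ordinary smooth errors and deterministic undersmoothing bandwidths.

\appendix

\section{Proofs}

\subsection{Technical tools}

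We use three textbook facts in the following forms.
\begin{itemize}
\item \emph{Hoeffding's inequality.} The average of $m$ independent variables with values in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-mt^{2}/2}$.
\item \emph{Kolmogorov's continuity theorem.} A process on a compact interval with $\|Z(x)-Z(y)\|_{2}\le C|x-y|^{\gamma}$ for some $\gamma>1/2$ has a continuous version.
\item \emph{Gaussian integration by parts.} If $G$ is a centered Gaussian vector, possibly degenerate, and $f$ is $C^{1}$ with bounded gradient, then $\Ep[Gf(G)]=\Cov(G)\,\Ep[\nabla f(G)]$.
\end{itemize}

\begin{lemma}[Lindeberg lemma for maxima]
\label{lem: CLT}
Let $L=L_{n}\to\infty$, and let $T=T_{n}$ be a finite set with $\log|T|\lesssim L$. For each $n$, let $\zeta_{1},\dots,\zeta_{n}$ be i.i.d.\ centered vectors in $\R^{T}$ whose coordinates have variance one, and suppose that
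\[
\kappa:=n^{-1}\Ep\|\zeta_{1}\|_{T}^{4}=o(L^{-12}).
\]
Let $G$ be centered Gaussian with the covariance of $\zeta_{1}$, and let $S$ denote either $n^{-1/2}\sum_{j}\zeta_{j}$ or $G$. Then $\Ep\|G\|_{T}\lesssim\sqrt L$, and any random variables $M_{n}=\|S\|_{T}+o_{\Pr}(L^{-1/2})$ satisfy
\[
\sup_{z\in\R}\big|\Pr\{M_{n}\le z\}-\Pr\{\|G\|_{T}\le z\}\big|\to0.
\]
In particular, $M_{n}=O_{\Pr}(\sqrt L)$.
\end{lemma}

\begin{proof}
With $\nu=4+\log|T|$, we have $(\Ep\|G\|_{T}^{4})^{1/4}\le(\sum_{x}\Ep|G(x)|^{\nu})^{1/\nu}\lesssim\sqrt\nu\lesssim\sqrt L$. After replacing $\zeta_{j}$ by $(\zeta_{j},-\zeta_{j})$ and $G$ by $(G,-G)$, we may assume that $\|S\|_{T}=\max_{x}S(x)$. Put $\lambda=L^{2}$, and define for $v\in\R^{T}$
\[
F_{z}(v)=\Big(1+\sum_{x\in T}e^{\lambda\{v(x)-z\}}\Big)^{-1},\qquad p_{x}(v)=e^{\lambda\{v(x)-z\}}F_{z}(v).
\]
Writing $\partial_{x}$ for the derivative in $v(x)$, we have
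\[
\sum_{x}p_{x}=1-F_{z},\quad \partial_{x}F_{z}=-\lambda p_{x}F_{z},\quad \partial_{x}p_{y}=\lambda(1_{\{x=y\}}-p_{x})p_{y},\quad \frac{dF_{z}}{dz}=\lambda F_{z}(1-F_{z}).
\]

\textbf{Step 1} (Anti-concentration). Integrate by parts and use $\Cov(G(x),G(y))\le1$, with equality when $x=y$. This gives
\begin{equation}
\Ep\|G\|_{T}\ge\sum_{x}\Ep[G(x)p_{x}(G)]\ge\lambda\Ep\Big[\sum_{x}p_{x}(G)-\Big(\sum_{x}p_{x}(G)\Big)^{2}\Big]=\frac{d}{dz}\Ep F_{z}(G)\ge0.
\label{eq: anti}
\end{equation}

\textbf{Step 2} (Replacement). Consider a product of $\ell$ factors, each equal to $F_{z}$ or to some $p_{y}$. Applying $\partial_{x}$ yields signed multiples of products of at most $\ell+1$ such factors. Their absolute values, summed also over $x$, total at most $2\ell\lambda$ times the original product. By induction,
\[
\sum_{x_{1},\dots,x_{\ell}}|\partial_{x_{1}}\cdots\partial_{x_{\ell}}F_{z}|\le\ell!\,(2\lambda)^{\ell}.
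\]
Let $G_{1},\dots,G_{n}$ be i.i.d.\ copies of $G$, independent of the $\zeta_{j}$, and put $Q_{j}=n^{-1/2}(\sum_{l<j}\zeta_{l}+\sum_{l>j}G_{l})$. Then
\[
\Ep F_{z}\Big(n^{-1/2}\sum_{j}\zeta_{j}\Big)-\Ep F_{z}(G)=\sum_{j}\Ep\big[F_{z}(Q_{j}+\zeta_{j}/\sqrt n)-F_{z}(Q_{j}+G_{j}/\sqrt n)\big].
\]
Expand around $Q_{j}$ to third order, with a fourth-order remainder. Since $Q_{j}$ is independent of $(\zeta_{j},G_{j})$, the terms of order at most two cancel in expectation. The third moments of $G_{j}$ vanish. Those of $\zeta_{j}$ are bounded in absolute value by $\max_{x}\Ep[|\zeta_{j}(x)|\,\|\zeta_{j}\|_{T}^{2}]\le\sqrt{n\kappa}$, by the Cauchy--Schwarz inequality. As $\kappa\ge1/n$, for both choices of $S$ we get
\begin{equation}
\sup_{z}|\Ep F_{z}(S)-\Ep F_{z}(G)|\lesssim\lambda^{3}\sqrt\kappa+\lambda^{4}(\kappa+L^{2}/n)\lesssim L^{6}\sqrt\kappa+L^{10}\kappa\to0.
\label{eq: swap}
\end{equation}

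\textbf{Step 3} (Removing the smoothing). Choose $\delta=o(L^{-1/2})$ with $\delta\ge L^{-3/4}$ and $\Pr\{|M_{n}-\|S\|_{T}|>\delta\}\to0$. If $\max_{x}v(x)\le z-\delta$, then $F_{z}(v)\ge1-|T|e^{-\lambda\delta}$. If $\max_{x}v(x)\ge z+\delta$, then $F_{z}(v)\le e^{-\lambda\delta}$. Because $\lambda\delta\ge L^{5/4}$, we have $|T|e^{-\lambda\delta}\to0$, and so, uniformly in $z$,
\[
\Ep F_{z-2\delta}(S)-o(1)\le\Pr\{M_{n}\le z\}\le\Ep F_{z+2\delta}(S)+o(1).
\]
By (\ref{eq: swap}), (\ref{eq: anti}), and $\delta\sqrt L\to0$, both bounds equal $\Ep F_{z}(G)+o(1)$ uniformly in $z$. The choice $M_{n}=\|G\|_{T}$ is allowed, so $\Pr\{\|G\|_{T}\le z\}$ has the same approximation. The lemma follows.
\end{proof}

\begin{lemma}[Fourier bound]
\label{lem: Fourier}
Let $(V_{j},W_{j})$, $j\le n$, be i.i.d.\ copies of a real pair $(V,W)$ with $\|V\|_{2}<\infty$. For an integrable function $a$, put $\phi(u)=\int e^{-itu/h}a(t)dt$ and $S(x)=n^{-1/2}\sum_{j}V_{j}\phi(x-W_{j})$.
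\begin{enumerate}
\item[(i)] If $a$ is nonrandom, then $\Ep\|S-\Ep S\|_{\R}\le\|V\|_{2}\int|a(t)|dt$.
\item[(ii)] If $a$ is random and jointly measurable, then, however it depends on the sample,
\[
\Ep\|S\|_{\R}\le\int\|a(t)\|_{2}\big\{\|V\|_{2}+\sqrt n\,|\Ep[Ve^{itW/h}]|\big\}dt.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $S(x)=\int e^{-itx/h}a(t)D(t)dt$, where $D(t)=n^{-1/2}\sum_{j}V_{j}e^{itW_{j}/h}$ satisfies $\|D(t)-\Ep D(t)\|_{2}\le\|V\|_{2}$. Thus $\|S-\Ep S\|_{\R}\le\int|a||D-\Ep D|$ in case (i), and $\|S\|_{\R}\le\int|a||D|$ in case (ii). Take expectations and apply the Cauchy--Schwarz inequality at each $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm: GA}}

From now on Assumption \ref{as: main} is in force, $L=\log(1/h)$, and $\xi$ is as in Theorem \ref{thm: general}. All estimates for functions of $x$ are uniform in $x\in I$. With $r=\sqrt n\,h^{\alpha+1/2}$, Condition (vii) gives
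\begin{equation}
\frac{1}{r\sqrt h}+\frac{1}{\sqrt m\,h^{\alpha+1}}=o(L^{-1}),\qquad \sqrt{nh/m}+rh^{\beta}=o(L^{-1/2}).
\label{eq: rates}
\end{equation}
We rescale the kernel as
\[
k(u)=h^{\alpha-1/2}K_{n}(u/h)=\int_{-1}^{1}e^{-itu/h}a(t)dt,\qquad a(t)=\frac{h^{\alpha-1/2}\varphi_{K}(t)}{2\pi\varphi_{U}(t/h)},
\]
and define $\hat k$ and $\hat a$ in the same way from $\hat\varphi_{U}$. Let $R_{j}(x)=\{Y_{j}-g(x)\}k(x-W_{j})$. Denote its mean by $b(x)$, and its standard deviation by $\sigma(x)=h^{\alpha-1/2}s_{n}(x)$. Then
\[
\Z_{n}^{*}=n^{-1/2}\sum_{j}\zeta_{j},\qquad \zeta_{j}=(R_{j}-b)/\sigma.
\]

By Condition (iii), $\varphi_{U}$ is $C^{1}$, with $|\varphi_{U}(t)|\sim(1+|t|)^{-\alpha}$ and $|\varphi_{U}'(t)|\lesssim(1+|t|)^{-\alpha-1}$ on $\R$. Hence $a$ is $C^{1}$, vanishes outside $[-1,1]$, and on that interval satisfies
\begin{equation}
\sqrt h\,|a(t)|\sim(h+|t|)^{\alpha}|\varphi_{K}(t)|,\qquad \sqrt h\,|a'(t)|\lesssim(h+|t|)^{\alpha-1}\lesssim1+h^{\alpha-1}.
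\label{eq: a}
\end{equation}
In particular, $\|k\|_{\R}\le\int|a|\lesssim h^{-1/2}$ and $\|k'\|_{\R}\lesssim h^{-3/2}$. Finally, the model (\ref{eq: model}) implies that
\begin{equation}
\Ep[Ve^{itW}]=\varphi_{q}(t)\varphi_{U}(t)\quad\text{for}\ (V,q)=(1,f_{X})\ \text{and}\ (V,q)=(Y,gf_{X}).
\label{eq: factor}
\end{equation}

\begin{lemma}[Bias and variance]
\label{lem: moments}
(i) For both pairs in (\ref{eq: factor}), $\sqrt n\,\Ep[Vk(x-W)]=r\{q(x)+O(h^{\beta})\}$. Consequently $\sqrt n\|b\|_{I}=o(L^{-1/2})$. (ii) $\Ep[k^{2}(x-W)]\lesssim1$ and $\sigma(x)\sim1$.
\end{lemma}

\begin{proof}
(i). By (\ref{eq: factor}) and Fourier inversion, $\sqrt n\,\Ep[Vk(x-W)]=r\int q(x-hu)K(u)du$. The Taylor polynomial of $q$ of degree $d$ at $x$ approximates $q(x-hu)$ within $B|hu|^{\beta}$, and its integral against $K$ is $q(x)$. This proves the first claim. In $b$ the two leading terms cancel, which leaves $\sqrt n\|b\|_{I}\lesssim rh^{\beta}=o(L^{-1/2})$.

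(ii). Plancherel's identity, (\ref{eq: a}), and $\varphi_{K}(0)=1$ give
\[
\int k^{2}=2\pi h\int|a|^{2}\sim1,\qquad \int u^{2}k^{2}(u)du=2\pi h^{3}\int|a'|^{2}\lesssim h^{2}+h^{2\alpha}\to0.
\]
The upper bounds follow because $f_{W}$ and $\Gamma$ are bounded. By Condition (vi) and compactness, there is $c>0$ such that $\Gamma(x,x-u)\ge c$ for $x\in I$ and $|u|\le c$. Therefore
\[
\sigma^{2}(x)+b^{2}(x)=\int\Gamma(x,x-u)k^{2}(u)du\ge c\int(1-u^{2}/c^{2})k^{2}(u)du\gtrsim1.
\]
Since $\|b\|_{I}\to0$, this gives the lower bound on $\sigma$.
\end{proof}

\begin{lemma}[Reduction to a grid]
\label{lem: grid}
For large $n$, the $\zeta_{j}$ have continuous paths, and there is a centered Gaussian process $\Z_{n}^{G}$ with continuous paths and the covariance of $\zeta_{1}$. There is also a finite set $T\subset I$ with $\log|T|\lesssim L$ such that
\[
\Ep\big[\|Z\|_{I}-\|Z\|_{T}\big]\lesssim h
\]
for every centered process $Z$ with continuous paths and this covariance.
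\end{lemma}

\begin{proof}
The bounds on $k$ and $k'$ and the H\"older continuity of $g$ give $|R_{j}(x)-R_{j}(y)|\lesssim(1+|Y_{j}|)h^{-3/2}|x-y|^{\gamma}$ on $I$. Thus $b$, $\sigma$, and $\zeta_{j}$ are continuous, and
\[
\|\zeta_{1}(x)-\zeta_{1}(y)\|_{2}\le2\|R_{1}(x)-R_{1}(y)\|_{2}/\sigma(x)\lesssim h^{-3/2}|x-y|^{\gamma}.
\]
As $\gamma>1/2$, Kolmogorov's theorem provides $\Z_{n}^{G}$.

Let $T_{\ell}$ be the set of endpoints of the $2^{\ell}$ equal subintervals of $I$. The difference $\|Z\|_{T_{\ell+1}}-\|Z\|_{T_{\ell}}$ is at most the largest of $2^{\ell}$ absolute increments of $Z$ over distances $O(2^{-\ell})$. Bound this maximum by the square root of the sum of squares. Its mean is then $\lesssim h^{-3/2}2^{-\ell(\gamma-1/2)}$. Now sum over $\ell\ge\ell_{0}=\lceil CL\rceil$, with $C$ a large constant, and take $T=T_{\ell_{0}}$.
\end{proof}

\begin{lemma}[Estimated kernel]
\label{lem: plug-in}
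The function $\Delta=\hat k-k$ satisfies $\|\Delta\|_{\R}=o_{\Pr}(L^{-1})$. For each $V\in\{1,Y,\xi,\xi Y\}$,
\[
n^{-1/2}\sum_{j}V_{j}\Delta(x-W_{j})=o_{\Pr}(L^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that $|\hat\varphi_{U}|\ge|\varphi_{U}|/2$ on $[-1/h,1/h]$. Place in this interval a grid of mesh $h^{\alpha+1}$, which has $O(h^{-\alpha-2})$ points. At each point, Hoeffding's inequality for the real and imaginary parts and (\ref{eq: rates}) give, for large $n$,
\[
\Pr\{|\hat\varphi_{U}(t)-\varphi_{U}(t)|>h^{\alpha+1/2}\}\le4e^{-mh^{2\alpha+1}/4}\le4e^{-1/(4h)}.
\]
Also, $\hat\varphi_{U}-\varphi_{U}$ has Lipschitz constant at most $m^{-1}\sum_{j}|\eta_{j}|+\Ep|U|=O_{\Pr}(1)$. A union bound thus shows that $\|\hat\varphi_{U}-\varphi_{U}\|_{[-1/h,1/h]}=o_{\Pr}(h^{\alpha})$. Since $|\varphi_{U}|\gtrsim h^{\alpha}$ on this interval, $\Pr(\mathcal E)\to1$.

On $\mathcal E$ we have $|1/\hat\varphi_{U}-1/\varphi_{U}|\lesssim h^{-\alpha}|\hat\varphi_{U}-\varphi_{U}|/|\varphi_{U}|$ on the same interval. Because $\|\hat\varphi_{U}(t)-\varphi_{U}(t)\|_{2}\le m^{-1/2}$, it follows that, for $|t|\le1$,
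\[
\|1_{\mathcal E}\{\hat a(t)-a(t)\}\|_{2}\lesssim\frac{1}{\sqrt{mh}\,|\varphi_{U}(t/h)|}\lesssim\frac{h^{-\alpha}}{\sqrt{mh}}=o(L^{-1}).
\]
Integration over $t$ proves the first claim. For the second, apply Lemma \ref{lem: Fourier}(ii) to $1_{\mathcal E}(\hat a-a)$, and note that (\ref{eq: factor}) also holds for $V=\xi$ and $V=\xi Y$, with $q=0$. The factor $\varphi_{U}(t/h)$ cancels in the term containing $\sqrt n$. By Condition (ii) and (\ref{eq: rates}), the expected supremum on $\mathcal E$ is therefore
\[
\lesssim\frac{1}{\sqrt{mh}}\Big\{h^{-\alpha}+\sqrt n\int|\varphi_{q}(t/h)|dt\Big\}\lesssim\frac{h^{-\alpha}}{\sqrt{mh}}+\sqrt{\frac{nh}{m}}=o(L^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: GA}]
Take $\Z_{n}^{G}$ and $T$ from Lemma \ref{lem: grid}. The process $\Z_{n}^{G}$ is tight because it takes values in the separable Banach space $C(I)$. Put $H_{n}(z)=\Pr\{\|\Z_{n}^{G}\|_{T}\le z\}$.

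\textbf{Step 1} (The linear term). By Lemma \ref{lem: moments}, $\|\zeta_{1}\|_{I}\lesssim h^{-1/2}(1+|Y_{1}|)$. Hence
\begin{equation}
n^{-1}\Ep\|\zeta_{1}\|_{I}^{4}\lesssim(nh^{2})^{-1}\lesssim h^{2\alpha}=o(L^{-12}),
\label{eq: kappa}
\end{equation}
so Lemma \ref{lem: CLT} applies to the restrictions of the $\zeta_{j}$ to $T$. Together with Lemma \ref{lem: grid}, it gives
\begin{equation}
\|\Z_{n}^{*}\|_{I}=\|\Z_{n}^{*}\|_{T}+O_{\Pr}(h)=O_{\Pr}(\sqrt L),\qquad \sup_{z}\big|\Pr\{\|\Z_{n}^{G}\|_{I}\le z\}-H_{n}(z)\big|\to0.
\label{eq: linear}
\end{equation}

\textbf{Step 2} (The estimator). We have $r\hat f_{X}(x)=n^{-1/2}\sum_{j}(k+\Delta)(x-W_{j})$. Lemmas \ref{lem: moments}(i), \ref{lem: Fourier}(i), and \ref{lem: plug-in} bound the bias, the fluctuation, and the contribution of $\Delta$, respectively:
\begin{equation}
\|\hat f_{X}-f_{X}\|_{I}=O(h^{\beta})+O_{\Pr}(r^{-1}h^{-1/2})+o_{\Pr}(r^{-1})=o_{\Pr}(L^{-1}).
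\label{eq: f rate}
\end{equation}
Put $N=r\hat f_{X}\cdot(\hat g-g)$. By the definition of $\hat g$,
\[
N(x)=\sigma(x)\Z_{n}^{*}(x)+\sqrt n\,b(x)+n^{-1/2}\sum_{j}\{Y_{j}-g(x)\}\Delta(x-W_{j}).
\]
The last two terms are $o_{\Pr}(L^{-1/2})$ by Lemmas \ref{lem: moments} and \ref{lem: plug-in}. In view of (\ref{eq: linear}),
\begin{equation}
\|N/\sigma\|_{I}=\|\Z_{n}^{*}\|_{T}+o_{\Pr}(L^{-1/2})=O_{\Pr}(\sqrt L).
\label{eq: N}
\end{equation}
Now $\hat\Z_{n}=(f_{X}/\hat f_{X})N/\sigma$, and the first factor is $1+o_{\Pr}(L^{-1})$ because $\inf_{I}f_{X}>0$. Thus $\|\hat\Z_{n}\|_{I}=\|\Z_{n}^{*}\|_{T}+o_{\Pr}(L^{-1/2})$. By Lemma \ref{lem: CLT}, its distribution function is uniformly within $o(1)$ of $H_{n}$. The theorem follows from (\ref{eq: linear}).
\end{proof}

For later use, (\ref{eq: f rate}), (\ref{eq: N}), and (\ref{eq: rates}) also give
\begin{equation}
\|\hat g-g\|_{I}=O_{\Pr}(\sqrt L/r)=o_{\Pr}(\sqrt{h/L}).
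\label{eq: g rate}
\end{equation}

\subsection{Proof of Theorems \ref{thm: MB} and \ref{thm: general}}

It is enough to treat general multipliers. Put $\hat R_{j}(x)=\{Y_{j}-\hat g(x)\}\hat k(x-W_{j})$ and $\hat\sigma=h^{\alpha-1/2}\hat s_{n}$. Then $\hat\sigma^{2}=n^{-1}\sum_{j}\hat R_{j}^{2}$ and $\hat\Z_{n}^{\xi}=n^{-1/2}\sum_{j}\xi_{j}\hat R_{j}/\hat\sigma$. The first two steps use the identity
\begin{equation}
\hat R_{j}(x)-R_{j}(x)=\{Y_{j}-\hat g(x)\}\Delta(x-W_{j})-\{\hat g(x)-g(x)\}k(x-W_{j}),
\label{eq: residual}
\end{equation}
in which $\|\hat g\|_{I}=O_{\Pr}(1)$ by (\ref{eq: g rate}).

\textbf{Step 1} (The variance estimate). The function $k^{2}$ has the form required in Lemma \ref{lem: Fourier}, with $a*a$ in place of $a$, and $\int|a*a|\le(\int|a|)^{2}\lesssim h^{-1}$. For $\ell=0,1,2$, the average $n^{-1}\sum_{j}Y_{j}^{\ell}k^{2}(x-W_{j})$ therefore differs from its mean by $O_{\Pr}(n^{-1/2}h^{-1})=o_{\Pr}(L^{-1})$. With Lemma \ref{lem: moments}, this yields
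\[
n^{-1}\sum_{j}k^{2}(x-W_{j})=O_{\Pr}(1),\qquad n^{-1}\sum_{j}R_{j}^{2}(x)=\sigma^{2}(x)+o_{\Pr}(L^{-1}).
\]
Next, by (\ref{eq: residual}), Lemma \ref{lem: plug-in}, and (\ref{eq: g rate}),
\[
\Big(n^{-1}\sum_{j}\{\hat R_{j}(x)-R_{j}(x)\}^{2}\Big)^{1/2}\le O_{\Pr}(1)\big(\|\Delta\|_{\R}+\|\hat g-g\|_{I}\big)=o_{\Pr}(L^{-1}).
\]
The triangle inequality in $\R^{n}$ and $\sigma\sim1$ now give
\begin{equation}
\|\hat\sigma/\sigma-1\|_{I}=o_{\Pr}(L^{-1}).
\label{eq: sigma}
\end{equation}

\textbf{Step 2} (The multiplier process). Multiply (\ref{eq: residual}) by $\xi_{j}/\sqrt n$ and sum over $j$. The first term contributes $o_{\Pr}(L^{-1/2})$ by Lemma \ref{lem: plug-in}. The second contributes $o_{\Pr}(\sqrt{h/L})\,O_{\Pr}(h^{-1/2})=o_{\Pr}(L^{-1/2})$ by (\ref{eq: g rate}) and Lemma \ref{lem: Fourier}(i) with $V=\xi$. Furthermore, $R_{j}=\sigma\zeta_{j}+b$ and $b\,n^{-1/2}\sum_{j}\xi_{j}=o_{\Pr}(L^{-1/2})$. Hence
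\[
\hat\Z_{n}^{\xi}=(\sigma/\hat\sigma)\{\Z_{n}^{\xi}+o_{\Pr}(L^{-1/2})\},\qquad \Z_{n}^{\xi}:=n^{-1/2}\sum_{j}\xi_{j}\zeta_{j}.
\]
Unconditionally, the $\xi_{j}\zeta_{j}$ are i.i.d.\ and centered, have the covariance of $\zeta_{1}$, and satisfy (\ref{eq: kappa}). Lemmas \ref{lem: grid} and \ref{lem: CLT} thus give $\|\Z_{n}^{\xi}\|_{I}=\|\Z_{n}^{\xi}\|_{T}+O_{\Pr}(h)=O_{\Pr}(\sqrt L)$. By (\ref{eq: sigma}),
\begin{equation}
\|\hat\Z_{n}^{\xi}\|_{I}=\|\Z_{n}^{\xi}\|_{T}+o_{\Pr}(L^{-1/2}).
\label{eq: boot}
\end{equation}

\textbf{Step 3} (Two replicates). Write $\hat H_{n}(z)=\Pr\{\|\hat\Z_{n}^{\xi}\|_{I}\le z\mid\mD_{n}\}$, and let $\xi_{1}',\dots,\xi_{n}'$ be a second set of multipliers, independent of everything else. The vectors $(\xi_{j}\zeta_{j},\xi_{j}'\zeta_{j})$, indexed by two copies of $T$, also satisfy the hypotheses of Lemma \ref{lem: CLT}. Their two blocks are uncorrelated, so the matching Gaussian vector consists of two independent copies of $\Z_{n}^{G}$ restricted to $T$. Given $\mD_{n}$, the processes $\hat\Z_{n}^{\xi}$ and $\hat\Z_{n}^{\xi'}$ are i.i.d. Therefore (\ref{eq: boot}) and Lemma \ref{lem: CLT} give, uniformly in $z$,
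\begin{align*}
\Ep[\hat H_{n}(z)]&=\Pr\{\|\hat\Z_{n}^{\xi}\|_{I}\le z\}=H_{n}(z)+o(1),\\
\Ep[\hat H_{n}(z)^{2}]&=\Pr\{\max(\|\hat\Z_{n}^{\xi}\|_{I},\|\hat\Z_{n}^{\xi'}\|_{I})\le z\}=H_{n}(z)^{2}+o(1).
\end{align*}
It follows that $\sup_{z}\Ep[\{\hat H_{n}(z)-H_{n}(z)\}^{2}]\to0$.

The function $H_{n}$ is continuous, since a maximum of finitely many atomless variables is atomless. For $u\in(0,1)$, choose $z_{n}(u)$ with $H_{n}(z_{n}(u))=u$. For each fixed integer $J\ge2$, monotonicity gives
\[
\|\hat H_{n}-H_{n}\|_{\R}\le1/J+\max_{0<l<J}|\hat H_{n}(z_{n}(l/J))-l/J|=1/J+o_{\Pr}(1).
\]
Thus $\|\hat H_{n}-H_{n}\|_{\R}=o_{\Pr}(1)$, and (\ref{eq: MB}) follows from (\ref{eq: linear}).

\textbf{Step 4} (Coverage and width). Fix $0<\varepsilon<\min(\tau,1-\tau)$. By Step 3, with probability tending to one,
\begin{equation}
z_{n}(1-\tau-\varepsilon)\le\hat c_{n}(1-\tau)\le z_{n}(1-\tau+\varepsilon).
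\label{eq: quantile}
\end{equation}
The band has half-width $\hat\sigma\,\hat c_{n}(1-\tau)/(r\hat f_{X})$. When $\hat f_{X}$ and $\hat\sigma$ are positive on $I$, it covers $g$ exactly when $\|N/\hat\sigma\|_{I}\le\hat c_{n}(1-\tau)$. By (\ref{eq: N}) and (\ref{eq: sigma}), $\|N/\hat\sigma\|_{I}=\|\Z_{n}^{*}\|_{T}+o_{\Pr}(L^{-1/2})$. Lemma \ref{lem: CLT} and (\ref{eq: quantile}) then place the coverage probability within $\varepsilon+o(1)$ of $1-\tau$. Since $\varepsilon$ is arbitrary, it converges to $1-\tau$.

Finally, Markov's inequality gives $z_{n}(u)\le\Ep\|\Z_{n}^{G}\|_{T}/(1-u)$, so $\hat c_{n}(1-\tau)=O_{\Pr}(\sqrt L)$ by (\ref{eq: quantile}). Also $\|\hat\sigma/\hat f_{X}\|_{I}=O_{\Pr}(1)$ by (\ref{eq: f rate}) and (\ref{eq: sigma}). The largest width is therefore $O_{\Pr}(\sqrt L/r)=O_{\Pr}\{h^{-\alpha}(nh)^{-1/2}\sqrt{\log(1/h)}\}$. \qed

\end{document}
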